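\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\title{How Deep the Deepest Networks Must Be}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper asks how long a chain of perceptrons (a network of width one whose layers all see the input) must be in order to separate two regions of $\R^d$ exactly. Each region is a finite union of open polytopes, defined by integer coefficients of absolute value at most $M$, where $M\ge4$. A separating chain need not exist. We construct two regions, touching at a single point and distinguished by four linear tests, for which a chain exists but needs $M^{2^{\Omega(d)}}$ perceptrons. We also prove that whenever a chain exists, $M^{2^{O(d^2\log d)}}$ perceptrons suffice. The worst-case price of width one is therefore doubly exponential in the dimension, and one can decide whether the method of nested convex hulls terminates on such regions.
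\end{abstract}

\section{Motivation}

Suppose that we want to tell a class $P\subset\R^d$ from a class $N\subset\R^d$, and that each layer of our network may look at the input $x$ but may hand only one bit to the next layer. Such a \emph{chain} of $m$ perceptrons starts with $b_0=0$ and computes
$$
b_i=1\ \text{ if }\ \ell_i(x)+s_ib_{i-1}>0,\qquad b_i=0\ \text{ otherwise},
$$
where the $\ell_i$ are affine functions and the $s_i$ are real weights. The chain \emph{separates} the classes if $b_m=1$ on $P$ and $b_m=0$ on $N$.

Rojas \cite{rojas} showed that any two disjoint finite sets can be separated in this way. His method builds the nested convex hulls
$$
R_1=\conv P,\quad R_2=\conv(R_1\cap N),\quad R_3=\conv(R_2\cap P),\quad\ldots
$$
and tests their facets one after another. We write $\nu$ for the number of nonempty hulls in this sequence.

An ordinary multilayer perceptron does more than separate finite sets. It separates whole regions, by enclosing one class in polytopes. If width can be exchanged for depth, we would like to know the rate of exchange for this task too.

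Let us call a nonempty set defined by finitely many strict linear inequalities a \emph{piece}. Two disjoint classes are \emph{polyhedral} if each is a finite union of pieces. They have \emph{height} $M$ if all coefficients in the inequalities, constant terms included, are integers of absolute value at most $M$. We always take $M\ge2$ and $d\ge2$.

Sometimes the exchange is impossible. If we color the four open quadrants of a square alternately, then the center is an interior point of every $R_i$, and we will see that no chain can then separate the colors. Our first result says that a possible exchange can be extremely expensive.

\begin{theorem}\label{lower}
Let $M\ge4$ and $k\ge1$ be integers, and let $d=3k+5$. There are two polyhedral classes of height $M$ in $(-1,1)^d$, with $d+7$ pieces in all and $O(d)$ inequalities per piece, such that:
\begin{itemize}
\item their closures meet only at the origin;
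\item the class of a point is a fixed Boolean function of four linear tests;
\item some chain separates them, but every such chain has at least
$$
\tfrac1{16}\,(M-1)^{2^{k+1}}
$$
perceptrons.
\end{itemize}
\end{theorem}

For example, 33 polytopes in dimension 26, with coefficients between $-4$ and $4$, can require more than $10^{120}$ layers. Our second result says that the growth is never worse than doubly exponential.

\begin{theorem}\label{upper}
If two bounded polyhedral classes of height $M$ in $\R^d$ can be separated by a chain, then they can be separated by a chain of at most
$$
M^{2^{O(d^2\log d)}}
$$
perceptrons, and $\nu$ obeys the same bound. For bounded polyhedral classes with integer coefficients it is decidable whether a separating chain exists, or equivalently, whether $\nu$ is finite.
\end{theorem}

All constants hidden in the $O$ notation are absolute and computable. We begin with classes that do not touch, then allow one point of contact, and finally treat the general case.

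\section{Lists of cuts}

It is convenient to read a chain backwards. A \emph{cut} is a nonzero affine function $g$. It removes those remaining points of $P\cup N$ at which $g\le0$. A list of cuts is \emph{legal} if no cut removes points of both classes. A legal list is \emph{complete} if nothing remains at the end. What remains of a polyhedral class is always open.

\begin{lemma}\label{lists}
For polyhedral classes, bounded or not:

(a) a separating chain of $m$ perceptrons gives a complete list of at most $2m$ cuts;

(b) a complete list of $r$ cuts implies $\nu\le2r$.

\noindent For bounded polyhedral classes:

(c) if $\nu$ is finite, there is a complete list;

(d) a complete list of $r$ cuts gives a separating chain of at most $2r$ perceptrons.
\end{lemma}

\begin{proof}
(a) Whatever bit it receives, a perceptron outputs 1 where $\ell+\min(0,s)>0$ and outputs 0 where $\ell+\max(0,s)\le0$. In between, it either always copies or always inverts the bit. Take $s_1=0$ and read the chain from its output. We get $2m$ sets covering $\R^d$, and the output is constant on the part of each set not covered by its predecessors. Drop the empty sets, and write the closures of the others as $\{g\le0\}$. The list is legal, because an open set which meets a closed half-space also meets its interior.

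(b) Let $C_i=\{g_1>0,\ldots,g_i>0\}$ and $R_0=C_0=\R^d$. Suppose $R_{2i}\subset C_i$. The next cut spares $P\cap C_i$ or $N\cap C_i$, so $R_{2i+1}$ or $R_{2i+2}$ lies in $C_{i+1}$. In both cases $R_{2i+2}\subset C_{i+1}$. Hence $R_{2r}$ misses both classes and $R_{2r+1}$ is empty.

Parts (c) and (d) are the construction of \cite{rojas}. For (c), cut along the facets of the open polytopes $R_1,\ldots,R_\nu$ in turn and finish with the cut $-1$. For (d), take the cuts in reverse order. If $s$ is large, the test $g+s(b-1)>0$ outputs 0 where $g\le0$ and copies $b$ on the rest of $P\cup N$. We insert inverters so that, at each cut, 0 stands for the class which that cut removes, and add a last inverter if needed.
\end{proof}

We now describe legal lists algebraically. Affine functions form a space $\R^n$ with $n=d+1$. All our cones are convex and contain 0. For a piece $Q$, let $Q^*$ be the cone of affine functions which are nonnegative on $Q$. It is generated by the constant 1 and the functions defining $Q$. By Farkas' lemma, as long as some of $Q$ is left after the cuts $g_1,\ldots,g_i$,
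\begin{equation}\label{farkas}
g\ge0\text{ on what is left of }Q\iff g\in\cone(g_1,\ldots,g_i)+Q^*.
\end{equation}
For $g\ne0$ this says that the cut $g$ spares what is left of $Q$, since that set is open.

This suggests a definition. Given two finite nonempty families $\cA,\cB$ of closed polyhedral cones, we have two \emph{rules} for enlarging a cone $W$:
$$
\Gamma_\cA W=\bigcap_{A\in\cA}(W+A),\qquad \Gamma_\cB W=\bigcap_{B\in\cB}(W+B).
$$
A cone is \emph{invariant} if neither rule enlarges it. A \emph{derivation from} a cone $G_0$ is a finite sequence in which each member $g_i$ lies in $\Gamma(G_0+\cone(g_1,\ldots,g_{i-1}))$ for one of the two rules $\Gamma$. If $G_0$ is not mentioned, it is $\{0\}$. An invariant cone containing $G_0$ contains everything derivable from $G_0$.

When $\cA$ and $\cB$ consist of the cones $Q^*$ of the two classes, the nonzero members of a derivation form a legal list. Conversely, by (\ref{farkas}), a legal list is a derivation up to and including the first cut after which a whole piece has disappeared.

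We also have to keep track of the size of numbers. An integer vector has \emph{level} $j$ if its entries have absolute value at most
$$
H_j=M^{n^{2j}}.
$$
A cone has level $j$ if it is generated by vectors of level $j$, and a derivation has level $j$ if all its members do. The cones $Q^*$ have level 0. Since $n!H_j^n\le H_{j+1}$, Cramer's rule \cite[Chapter 10]{schrijver} shows that each of the following operations raises the level by $O(1)$:
\begin{itemize}
\item passing from generators to inequalities or back;
\item forming a dual, a span, a face, or the sum or intersection of any number of cones;
\item choosing a spanning set of vectors in the relative interior $\ri G$ of a cone $G$;
\item choosing an integer solution of a solvable homogeneous system of strict and weak linear inequalities in at most $3n$ unknowns.
\end{itemize}
Likewise, a linear program with data of level $j$ and at most $3n$ unknowns, if its optimum is finite and positive, has this optimum between $1/H_{j+O(1)}$ and $H_{j+O(1)}$.

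A repeated cut is useless. A complete list of level $j$ can therefore be shortened to at most $(2H_j+1)^n$ cuts, and we can bound the depth of a chain by bounding its weights.

\section{Classes which do not touch}

If two bounded classes are a positive distance apart, we can shave off caps so small that none of them meets both. The next lemma says that, in general, such shaving takes us as close as we like to the convex hull of the points of contact.

\begin{lemma}\label{shave}
Let the cone $G_0$ have span $S$, let all cones of $\cA$ and $\cB$ lie in $S$, and let all these cones have level $j$. Then
$$
G=\bigcap_{A\in\cA,\,B\in\cB}(G_0+A+B)
$$
is invariant. Every $g\in\ri G$ of level $j$ has a derivation from $G_0$, of level $j+O(1)$, whose members lie in $\ri G$.
\end{lemma}

\begin{proof}
Invariance holds because $G+A$ and $G+B$ lie in $G_0+A+B$.

We take dual cones, marked by a star, inside $S$, and we write $g(x)$ for the scalar product. Choose $e\in\ri G_0$ of level $j+O(1)$. Then $R=\{x\in G_0^*:e(x)=1\}$ is a polytope. If it is empty, then $G_0=S$ and one step derives $g$. Otherwise put
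$$
X=\bigcup_A(R\cap A^*),\qquad Y=\bigcup_B(R\cap B^*).
$$
The cone $G^*$ is generated by $X\cap Y$, so a vector of $S$ belongs to $\ri G$ exactly when it is positive on $X\cap Y$.

There is an integer $K\le H_{j+O(1)}$ such that $|x|\le K$ on $R$ and
\begin{equation}\label{gap}
x\in X,\quad x'\in Y,\quad g(x),g(x')\le1/K\quad\Longrightarrow\quad|x-x'|\ge1/K.
\end{equation}
To see this, first use the bound on linear programs to get $g\ge2/K_1$ on $X\cap Y$. The parts of $X$ and $Y$ where $g\le1/K_1$ are then disjoint, and the same bound applies to their distance in the maximum norm.

Put $\varepsilon=1/(2K^3)$, $\eta=\varepsilon/(9K^2)$ and $\varphi(x)=g(x)-\varepsilon|x|^2$. For $y\in\R^n$ and $s\le\eta/2$, consider
$$
\ell_{y,s}(x)=\varphi(x)+\varepsilon|x-y|^2-s.
$$
On $R$ this function is represented by the vector $g-2\varepsilon y_S+(\varepsilon|y|^2-s)e$, where $y_S$ is the orthogonal projection of $y$ on $S$. If $x\in R$ and $\ell_{y,s}(x)\le0$, then $g(x)\le s+\varepsilon K^2\le1/K$. By (\ref{gap}) this cannot happen on $X\cap Y$, so $\ell_{y,s}\in\ri G$.

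Call $x\in R$ \emph{alive} if all vectors derived so far are nonnegative at $x$. Suppose that $\varphi\ge s-\eta$ at all alive points. An alive point with $\ell_{y,s}(x)<0$ satisfies $|x-y|<1/(3K)$. By (\ref{gap}), such points cannot occur both in $X$ and in $Y$. Hence $\ell_{y,s}$ is nonnegative on the alive part of $X$ or on the alive part of $Y$. By Farkas' lemma, one of the rules derives it.

Derive $\ell_{y,s}$ for all $y$ with $|y|\le K+1$ in the grid $\mathbb Z^n/(10nK)$. Every $x\in R$ has such a $y$ with $\varepsilon|x-y|^2\le\eta/2$, so afterwards $\varphi\ge s-\eta/2$ at all alive points. We can thus let $s$ run through the multiples of $\eta/2$, starting just below $-|g|K-1$ and ending at $\eta/2$. At the end $g\ge\varphi\ge0$ at all alive points, and we derive $g$. After clearing denominators, every vector used has level $j+O(1)$.
\end{proof}

\begin{corollary}\label{apart}
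Two bounded polyhedral classes of height $M$ with disjoint closures have a complete list of $M^{d^{O(1)}}$ cuts.
\end{corollary}

\begin{proof}
Let $G_0$ be generated by the functions $H_1\pm x_i$. They span $\R^n$, and they are nonnegative on every piece, so each is derivable in one step. For pieces $Q,Q'$ of different classes there is an affine $g$ with $g\ge1$ on $Q$ and $g\le-1$ on $Q'$. Hence $-2\in Q^*+Q'^*$. Every affine function plus a large constant lies in $Q^*$, so $Q^*+Q'^*=\R^n$. Lemma~\ref{shave} now derives the cut $-1$ at level $O(1)$.
\end{proof}

\section{One point of contact}

We prove Theorem~\ref{lower}. The idea is to force the hulls to be unbounded along a subspace $V$ whose equations involve huge numbers, although the classes are described by small ones. When we look along $V$, the two classes almost touch, and the hulls advance in tiny steps. We first build unbounded classes, with colors 1 (for $P$) and 0 (for $N$), and make them bounded at the end.

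\paragraph{A hidden subspace.}
Let $E_0,\ldots,E_k$ be copies of the space of real polynomials in $\tau$ of degree at most two. A point of their direct sum is written $p=(p_0,\ldots,p_k)$. Put
$$
t_0=M-1,\qquad t_r=t_{r-1}^2,\qquad u_r(p)=p_r(t_r),
$$
and let $V=\{u_0=\cdots=u_k=0\}$. It is the direct sum of the planes $V_r=V\cap E_r$. We color $3k+4$ subspaces, reading colors modulo 2.
\begin{itemize}
\item The four lines in $V_0$ spanned by $(\tau-t_0)q$ have color 0 for $q=1,\tau$ and color 1 for $q=\tau+1,\tau-1$.
\item For $1\le r\le k$, the space $E_r$ has color $r+1$.
\item For $1\le r\le k$, the two planes
\begin{align*}
L_r&=\{p_{r-1}=\alpha+\beta\tau^2,\ p_r=\alpha+\beta\tau\},\\
L_r'&=\{p_{r-1}=\alpha+\beta\tau^2,\ p_r=\tau(\alpha+\beta\tau)\}
\end{align*}
have color $r$. Here $\alpha,\beta\in\R$, and all other components are zero.
\end{itemize}
Each of these subspaces is defined by $O(d)$ equations with integer coefficients of absolute value at most $M$. We need three properties.

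(A) \emph{Subspaces of different colors meet only in 0.} The four lines are distinct, and a nonzero vector of $L_r$ or $L_r'$ has exactly two nonzero components, in positions $r-1$ and $r$.

(B) \emph{For either color, the spaces $V\cap L$, with $L$ of that color, together span $V$.} Two lines span $V_0$. Suppose that $V_{r-1}$ has been obtained. In color $r+1$ we have $V_r=V\cap E_r$. In color $r$, take $\alpha=-t_r$ and $\beta=1$ in $L_r$ and $L_r'$. Both vectors belong to $V$, because $t_r=t_{r-1}^2$. Their components $\tau-t_r$ and $\tau(\tau-t_r)$ span $V_r$.

(C) \emph{On each subspace of color $r$, the function $u_r$ is a constant multiple of $u_{r-1}$}, where $u_{-1}=0$. Indeed $u_r=u_{r-1}$ on $L_r$, $u_r=t_ru_{r-1}$ on $L_r'$, and $u_r=0$ on the other subspaces of this color.

\paragraph{The classes.}
Add one real coordinate $x$. Each colored subspace $L$, with equations $f_i(p)=0$, gives a \emph{tube} of the same color. The tube is defined by $|f_i(p)|<1$ for all $i$, together with $-2<x<-1$ for color 0, or $1<x<2$ for color 1. A linear function of $p$ which vanishes on $L$ is bounded on its tube.

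Each color also gets four bounded \emph{arms}, one for each sign $\sigma=\pm1$ and each of the two intervals in $3<|x|<4$. In every arm, all coefficients of $p_0,\ldots,p_{k-1}$ lie in $(-1,1)$. In addition,
\begin{align*}
&\text{for color 0, the three coefficients of }p_k-\sigma x\tau^2\text{ lie in }(-1,0);\\
&\text{for color 1, the three coefficients of }p_k-\sigma x\tau^2-1\text{ lie in }(0,1).
\end{align*}
Put $y=u_k/t_k^2$ and $\delta=1/t_k^2$. On the arms we have
$$
\sigma x-2<y<\sigma x\quad\text{(color 0)},\qquad \sigma x+\delta<y<\sigma x+2\quad\text{(color 1)}.
$$
Thus the projections of the classes on the $(x,y)$ plane have disjoint closures (Fig.~\ref{arms}). For every admissible $x$, the bounds $\sigma x$ and $\sigma x+\delta$ are approached arbitrarily closely by points of the arms with $p_0=\cdots=p_{k-1}=0$.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[scale=0.5]
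\fill[yellow!80] (-2,-5) rectangle (-1,5);
\fill[blue!40] (1,-5) rectangle (2,5);
\foreach \a in {-1,1}{\foreach \b in {-1,1}{
\fill[yellow!80] (3*\a,3*\b)--(4*\a,4*\b)--(4*\a,4*\b-1)--(3*\a,3*\b-1)--cycle;
\fill[blue!40] (3*\a,3*\b+0.13)--(4*\a,4*\b+0.13)--(4*\a,4*\b+1.13)--(3*\a,3*\b+1.13)--cycle;}}
\draw[dashed] (-3.8,-3.8) rectangle (3.8,3.8);
\draw[dashed] (-3.4,-3.4) rectangle (3.4,3.4);
\end{tikzpicture}
\caption{The $(x,y)$ plane. The tubes project into the vertical strips. From one hull to the next, the dashed square shrinks only by a few times the gap between the arms.\label{arms}}
\end{figure}

\paragraph{The hulls come to an end.}
Take $r=0,1,\ldots,k$ in turn, and suppose that $u_{r-1}$ is bounded on the remaining points. By (C), $u_r$ is bounded on the remaining points of color $r$. For a large integer $K$, the two cuts $K\pm u_r$ therefore remove only the other color. After them, $u_r$ is bounded on everything that remains.

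When this is finished, the map $(u_0,\ldots,u_k,x)$ sends the remaining points to two bounded polyhedral classes with disjoint closures. Corollary~\ref{apart} gives a complete list for these images, and we compose its cuts with the map. By Lemma~\ref{lists}(b), $\nu$ is finite.

\paragraph{The hulls advance slowly.}
Let
$$
Z(s)=\{u_0=\cdots=u_{k-1}=0,\ |x|<s,\ |y|<s\}.
$$
This set consists of one translate of $V$ over each point of an open square. Suppose that $3+3\delta\le s\le4$. We claim that, for either color, the convex hull of the points of that color in $Z(s)$ contains $Z(s-3\delta)$.

In each of the four arms choose a point with $p_0=\cdots=p_{k-1}=0$, with $|x|=s-\frac32\delta$, and with $|y-\sigma x|<\frac32\delta$. These four points lie in $Z(s)$. The projection of their convex hull contains the closed square $|x|,|y|\le s-3\delta$.

Let $x_0=\pm\frac32$ be the middle of the interval used by the tubes of our color. For each subspace $L$ of this color, the set $(V\cap L)\times\{x_0\}$ lies both in a tube and in $Z(s)$. The convex hull of a finite union of subspaces is their sum. So by (B), our hull contains the whole translate $V\times\{x_0\}$, which lies over $(x_0,0)$.

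Each point of the open square $|x|,|y|<s-3\delta$ is a convex combination of a point of the closed square and $(x_0,0)$, with positive weight on the latter. Hence the hull contains the whole translate of $V$ over it. This proves the claim.

By induction, $R_i\supset Z(4-3\delta i)$ as long as $3\delta i\le1$. Since $1/\delta\ge81$,
\begin{equation}\label{many}
\nu\ge\left\lfloor\frac1{3\delta}\right\rfloor\ge\frac1{4\delta}=\frac14(M-1)^{2^{k+1}}.
\end{equation}

\paragraph{Making the classes bounded.}
Add a last coordinate $w$, so that the dimension is $d=3k+5$. Replace each of the $3k+12$ pieces $Q$ by
$$
\{(wz,w):z\in Q,\ w>0\}\cap(-1,1)^d.
$$
The constant terms become coefficients of $w$, so the height is still $M$. By induction, each new hull is closed under multiplication by numbers in $(0,1]$, and it meets the same rays from the origin as $R_i\times\{1\}$. Thus $\nu$ is unchanged. By Lemma~\ref{lists}, a separating chain exists and every separating chain has at least $\nu/4$ perceptrons. With (\ref{many}), this is the bound of Theorem~\ref{lower}.

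The closures of the new classes have no common point with $w>0$, because the old closures were disjoint. At $w=0$ an arm contributes only the origin, and a tube contributes only points of its subspace $L$. By (A), the closures meet only at the origin.

Finally, if $x>3w$ or $x<-3w$, we are in an arm, and the test $p_k(0)>0$ gives the color. Otherwise we are in a tube, and the test $x>0$ gives the color. These are the four tests, and Theorem~\ref{lower} is proved.

\section{The general case}

To prove Theorem~\ref{upper} we study the cone $D$ of all derivable vectors, for families $\cA,\cB$ of level 0. It is the smallest invariant cone. It need not be closed: the hulls can approach a point of contact forever without ever having it on their boundary. We therefore have to follow $D$ face by face. We start with its closed counterpart.

\begin{lemma}\label{closed}
For families of level $j$, the smallest closed invariant cone $U$ is polyhedral and has level $j+O(n)$.
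\end{lemma}

\begin{proof}
Start with $G_0=\{0\}$. Given a rational polyhedral cone $G_r\subset U$ with span $S$, put
$$
G=\bigcap_{A,B}\bigl(G_r+(A\cap S)+(B\cap S)\bigr).
$$
By Lemma~\ref{shave}, the integer vectors of $\ri G$ are derivable from $G_r$, so $G\subset U$. If $G$ is invariant, then $G=U$. Otherwise let $G_{r+1}=\Gamma G$ for a rule which enlarges $G$. By the first assertion of Lemma~\ref{shave}, $(\Gamma G)\cap S=G$, so the dimension has grown. There are at most $n+1$ rounds, and each adds $O(1)$ to the level.
\end{proof}

\paragraph{Faces.}
We recall some facts about cones that need not be closed \cite[Sections 6 and 18]{rock}. A subcone $F$ of $W$ is a \emph{face} if $g,h\in W$ and $g+h\in F$ imply $g,h\in F$. A face is the intersection of $W$ with its span. The relative interiors of the faces partition $W$, and the face having $f$ in its relative interior is
$$
W[f]=\{g\in W: f-\varepsilon g\in W\text{ for some }\varepsilon>0\}.
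$$
For a finite intersection of cones containing $f$, the face at $f$ is the intersection of their faces at $f$. Its closure is the intersection of the closures of these faces, since $f$ lies in all their relative interiors. A face of $W+A$ is the sum of its intersections with $W$ and with $A$, which are faces of $W$ and of $A$. We also use $\ri(F+F')=\ri F+\ri F'$ and $\ri F+\cl F=\ri F$.

\paragraph{The rules seen from a face.}
Suppose that every face of $W$ has a polyhedral closure. Fix a face $F$ with span $S$, and fix $f\in\ri F$. For each cone $A$ of either family, write as above
$$
(W+A)[f]=F_A+A_F,
$$
where $F_A\supset F$ is a face of $W$ and $A_F$ is a face of $A$. Call $A$ \emph{inner} if $F_A=F$, and \emph{outer} otherwise. Put
$$
\tilde A=\begin{cases}A_F&\text{if $A$ is inner,}\\ \cl F_A+A_F&\text{if $A$ is outer,}\end{cases}
\qquad A'=\tilde A\cap S.
$$
We get a pair of \emph{tilde} families and a pair of \emph{primed} families. The point of the definition is that the tilde cones are built only from faces of the original cones and from faces of $W$ strictly larger than $F$. The facts just recalled give
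\begin{equation}\label{local}
\cl\bigl((\Gamma_\cA W)[f]\bigr)=\bigcap_{A\in\cA}(\cl F+\tilde A),
\end{equation}
and similarly for $\cB$. We call $F$ \emph{stable} if, for both rules, this cone equals $\cl F$. We call $F$ \emph{ready} if all faces strictly containing it are stable. A face containing a ready face is ready.

\begin{lemma}\label{ground}
Suppose that every vector of $W$ has a derivation whose members lie in $W$. Then every cone $U$ which is invariant for the primed families contains $F$.
\end{lemma}

\begin{proof}
We show, by induction along such a derivation, that each member $g\in F$ lies in $U$. Say that $g$ is obtained by $\Gamma_\cA$. For each $A\in\cA$ we have $g=h+a$, where $a\in A$ and $h$ is a nonnegative combination of earlier members. Since $g\in(W+A)[f]$, we have $h\in F_A$ and $a\in A_F$.

If $A$ is outer, then $g\in A'$. If $A$ is inner, then $h\in F$. All members occurring in $h$ with positive coefficient then lie in $F$, and hence in $U$, while $a=g-h\in A'$. In both cases $g\in U+A'$. Invariance gives $g\in U$.
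\end{proof}

Under the hypothesis of Lemma~\ref{ground}, consider a face $F$ which is ready and stable. By (\ref{local}), $\cl F$ is invariant for the tilde families. Any cone invariant for them is also invariant for the primed families, and so contains $F$. Thus $\cl F$ is the smallest closed invariant cone of the tilde families. We apply Lemma~\ref{closed}, going down from the largest face. Each of the at most $n+1$ dimensions costs $O(n)$ levels. So there is a number $\lambda=O(n^2)$, depending only on $n$, such that
\begin{equation}\label{stable}
\text{the closure of a ready and stable face has level }\lambda.
\end{equation}
This is what keeps the numbers under control. The bound does not depend on how many steps were needed to produce the face.

\begin{lemma}\label{main}
Let $c$ be a sufficiently large absolute constant. The cone $D$ has finitely many faces, and their closures have level $\lambda$. Every vector of level $\lambda+c$ in $D$ has a derivation of level $O(n^2)$.
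\end{lemma}

\begin{proof}
We take $c$ larger than all the $O(1)$ terms below, and put
$$
J=\lambda+2c(n+1),\qquad J^*=J+c(n+2).
$$
Call a cone $W$ \emph{admissible} if it has the following properties.
\begin{enumerate}
\item[(i)] Every vector of $W$ has a derivation whose members lie in $W$.
\item[(ii)] For every face of dimension $k$, the span has level $\lambda+2ck$ and the closure has level $\lambda+2ck+c$.
\item[(iii)] For every face $F$, the span of $F$ is spanned by vectors of $\ri F$ which have level $J$ and have derivations of level $J^*$.
\end{enumerate}
The cone $\{0\}$ is admissible. By (ii) there are only finitely many admissible cones, each with finitely many faces. Let $W$ be maximal among them. We will show that $W=D$.

We will twice form a cone $W'=W\cup\ri G$ in which $\ri G$ is the relative interior of a face. Any other face $F'$ of $W'$ has $\ri F'\subset W$, so it has the same relative interior as the face $F'\cap W$ of $W$. Hence (ii) and (iii) have to be checked only for the new face.

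\medskip\noindent\emph{Step 1: a ready face cannot grow inside its span.}
Let $F$ be ready, with dimension $k$ and span $S$, and let $f\in\ri F$. Put
$$
G=\bigcap_{A\in\cA,\,B\in\cB}(A'+B').
$$
By (\ref{stable}) and (ii), the primed cones and $G$ have level $\lambda+2ck+c$. The cone $G$ is invariant for the primed families, so $F\subset G$ by Lemma~\ref{ground}. Let $G_0$ be generated by the vectors in (iii). Since $G_0\subset G$, the cone which Lemma~\ref{shave} associates with $G_0$ and the primed families is this same $G$.

We claim that
\begin{equation}\label{inside}
G\subset\cl F'\quad\text{for every face $F'$ strictly containing $F$.}
\end{equation}
By Lemma~\ref{shave}, it suffices to show that $\cl F'$ is invariant for the primed families. Suppose that $g\in\cl F'+A'$ for all $A\in\cA$; the other rule is treated in the same way. Let $f'\in\ri F'$. We have $f'+\cl F'\subset W$. We also have $f+A'\subset W+A$: this is clear for inner $A$, and for outer $A$ it follows from $f\in\ri\tilde A$. Therefore $g+f+f'\in\Gamma_\cA W$. This vector lies in the span of $F'$, so it belongs to $(\Gamma_\cA W)[f']$. Since $F'$ is stable, it belongs to $\cl F'$. Scaling $f$ and $f'$ towards zero gives $g\in\cl F'$, and (\ref{inside}) follows.

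Next, $W'=W\cup\ri G$ is a cone. Take $g\in\ri G$ and $h\in W$. If $h\in F$, then $g+h\in\ri G$. Otherwise write $g=g'+\varepsilon f$ with $g'\in G$ and $\varepsilon>0$. The face $F'=W[\varepsilon f+h]$ strictly contains $F$, and (\ref{inside}) gives $g+h\in\ri F'$.

Moreover, $W'\cap S$ is a face of $W'$, with relative interior $\ri G$. Indeed, suppose that $g,h\in W'$ and $g+h\in S$. If one of them is in $S$, both are. If neither is, then both are in $W$, and $g+h+Tf\in F$ for large $T$. This forces $g,h\in F\subset S$, a contradiction.

The new face satisfies (ii), and it satisfies (iii) with the vectors used for $F$. To check (i), take the derivation which Lemma~\ref{shave} gives for an integer vector of $\ri G$. We turn it into a derivation for the original families. First we derive the generators of $G_0$. Inner cones need no attention, since $A'\subset A$. For an outer cone, (\ref{inside}) gives $G\subset\tilde A$, and $f\in\ri\tilde A$. Therefore
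$$
\ri G\subset\ri\tilde A\subset\ri F_A+A.
$$
So for each member $g$ of the derivation and each outer $A$, the system
\begin{equation}\label{insert}
h\in\ri F_A,\qquad \mu>0,\qquad \mu g-h\in A
\end{equation}
has a solution $(h,\mu)$. We insert a derivation of $h$ inside $W$ before $g$. The result is a derivation inside $W'$. The other vectors of $\ri G$ are positive combinations of integer ones. Thus $W'$ is admissible, and maximality gives $W'=W$. It follows that
\begin{equation}\label{full}
\cl F=G.
\end{equation}

\medskip\noindent\emph{Step 2: small vectors of a ready face have small derivations.}
We claim that if $F$ is ready and has dimension $k$, then every vector of level $J+c(k+1)$ in $\ri F$ has a derivation of level $J^*$. We use downward induction on $k$, and the derivation just constructed. The generators of $G_0$ are covered by (iii). The members supplied by Lemma~\ref{shave} have level $J+c(k+1)+O(1)$. So do suitable solutions $h$ of (\ref{insert}). This level is at most $J+c(k+2)\le J^*$. Each $h$ lies in the relative interior of a ready face of dimension at least $k+1$, so the induction hypothesis applies to it.

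\medskip\noindent\emph{Step 3: $W$ is invariant.}
Suppose not. We first find a ready face $F$ of $W$, a rule $\Gamma$, and a face $E$ of $\Gamma W$ such that
\begin{equation}\label{new}
F\subset E,\qquad \dim E>\dim F,\qquad \ri E\not\subset W.
\end{equation}
If all faces are stable, let $F$ be the subspace $W[0]$, and take any face $E$ of a cone $\Gamma W$ with $\ri E\not\subset W$. Otherwise let $F$ be an unstable face of largest dimension. Let $\Gamma$ be a rule showing its instability, and put $E=(\Gamma W)[f]$ with $f\in\ri F$. By (\ref{local}), the intersection of $\cl E$ with the span of $F$ is the result of applying a primed rule to $\cl F$. By (\ref{full}), that is $\cl F$ itself. Hence $\dim E>\dim F$. Also $\ri E\not\subset W$, since otherwise $\ri E\subset W[f]=F$.

Keep $F$ and $\Gamma$, and choose $E$ of largest dimension subject to (\ref{new}). Then $W'=W\cup\ri E$ is a cone. For if $g\in\ri E$ and $h\in W$, the face $(\Gamma W)[g+h]$ contains $E$, so it either equals $E$ or has its relative interior in $W$. The set $\ri E$ is the relative interior of the face $W'\cap E$. Property (i) holds because $W'\subset\Gamma W$.

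Let $k=\dim F$ and $g\in\ri E$. For each cone $A$ used by $\Gamma$, the face $(W+A)[g]$ is the sum of a face $F^A\supset F$ of $W$ and a face of $A$. In particular $g\in\ri F^A+A$. Each $F^A$ is ready, and its closure has level $\lambda+2ck+c$, by (ii) if $F^A=F$ and by (\ref{stable}) otherwise. The cone $\cl E$ is the intersection of the closures of these sums. So $\cl E$ and its span have level $\lambda+2c(k+1)$, which proves (ii).

For (iii), choose a spanning set of vectors $g\in\ri E$ of level $J$. For each of them and each $A$, solve (\ref{insert}) with $F^A$ in place of $F_A$. We can take $h$ of level $J+c$. Step 2 derives all these $h$ at level $J^*$, and one application of $\Gamma$ then derives $g$. So $W'$ is admissible and larger than $W$, a contradiction.

\medskip
We conclude that $W$ is invariant, and (i) gives $W=D$. Every face of an invariant cone is stable and ready. The lemma now follows from (\ref{stable}) and Step 2.
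\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
By Lemma~\ref{lists}(a) there is a complete list. Suppose that both classes are nonempty, and let $\cA,\cB$ consist of their cones $Q^*$. Let $g$ be the first cut of the list after which some piece $Q$ has disappeared. The list up to $g$ is a derivation, and (\ref{farkas}) gives $-g\in D+Q^*$. So for some faces $F,F'$ of $D$, the system
$$
g\in\ri F,\qquad h\in\ri F',\qquad -g-h\in Q^*,\qquad g\ne0
$$
is solvable. The last condition can be replaced by a strict inequality on one coordinate. By Lemma~\ref{main}, there is a solution $(g,h)$ of level $\lambda+c$, and both vectors have derivations of level $O(n^2)$.

Use these derivations as a legal list. Afterwards $g$ and $h$ are nonnegative at all remaining points. On what remains of $Q$ we also have $g+h\le0$, and so $g=0$. A nonzero affine function cannot vanish on a nonempty open set. Hence $Q$ has been removed.

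The other pieces, taken whole, still form separable classes of height $M$. A list which is legal for them can be appended to ours. We repeat the argument until one class is gone, and finish with the cut $-1$. All cuts have level $O(n^2)$. After deleting repetitions, at most
$$
\bigl(2H_{O(n^2)}+1\bigr)^n=M^{2^{O(d^2\log d)}}
$$
cuts remain. Lemma~\ref{lists}(b) and (d) give the two bounds.

By Lemma~\ref{lists}, a chain exists exactly when $\nu$ is finite. To decide this, we compute the nested hulls in rational arithmetic until one is empty or the bound is exceeded.
\end{proof}

\section{Discussion}

The universality of chains is presented in \cite{rojas} as a counterpart of the universality of wide networks, with a warning that the nested hulls can advance slowly. We now know how slowly, and that no other way of choosing the weights avoids the problem. For bounded polyhedral classes of fixed height, a singly exponential depth is enough if the closures are disjoint. One common point can make the depth doubly exponential, and more complicated contact cannot make a finite depth worse than doubly exponential. The precise second exponent, between $\Omega(d)$ and $O(d^2\log d)$, remains open. Our results concern exact separation, and say nothing about chains that may err on a small volume.

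All of this cost comes from passing a single bit. With two perceptrons per layer, one can accumulate the conjunction of the inequalities of a piece, while the other records whether an earlier piece contained the input. Such a network separates any two bounded polyhedral classes, using one layer per inequality and one more for the output.

The closest earlier work treats a region and its complement, so that every point carries a label. Iterated differences of polyhedra were studied in connection with two-layer networks by Zwietering, Aarts and Wessels \cite{zaw} and by Shonkwiler \cite{shonk}. Mayoraz \cite{mayoraz} gave a recognition algorithm for them which always stops. In solid modeling the same hulls are called the alternating sum of volumes, and their failure to converge was analyzed in \cite{tang,kim}. Here the space between the classes is unlabeled, so the useful cuts need not be among the given hyperplanes, and the hulls can shrink forever without repeating. We know of no earlier bound or decision procedure for this case.

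Lists of cuts are also known as linear decision lists. Lower bounds of the form $2^{\Omega(d)}$ are known for explicit functions on the Boolean cube \cite{turan,cmms}, and the number of alternations between the labels has been studied there as well \cite{prior}. A bound like that of Theorem~\ref{lower} is impossible on the cube, which has only $2^d$ points.

Some of our tools have a history too. Removing slices of small diameter, as in Lemma~\ref{shave}, is the idea behind the dentability index of a Banach space \cite{lancien}. The question of whether an inequality is reached in finitely many rounds, or only in the limit, has been studied for cutting planes in integer programming \cite{bcm,delpia}. Repeated squaring is familiar from Khachiyan's example in semidefinite programming (see \cite{pataki}). In our example all constraints are linear, and it is the alternation of the two colors which does the squaring.

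\end{document}
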